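# Metric Entropy Determines the Randomized Communication Cost of Convex Optimization over Split Fixed-Point Constraints, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two users wish to minimize $f(x)+h(Ax)$ subject to $x\in X\cap\operatorname{Fix}T$ and $Ax\in\operatorname{Fix}S$. The first knows $(f,T)$, the second knows $(h,S)$, and both know the matrix $A$ and the compact convex set $X$. We determine, for every $A$ and every $X$, how many bits they must exchange in the worst case to reach accuracy $\varepsilon$. If $H$ is the metric entropy of $A(X)$, the answer is $\sup_{\delta\ge\varepsilon}H(\delta)\min\{H(\delta),\delta/\varepsilon\}$, up to polylogarithmic factors and a constant rescaling of $\varepsilon$. Here $f$ and $h$ are convex, $f$ has bounded oscillation on $X$, $h$ is 1-Lipschitz, randomness is shared, and local computation is free. The upper bound is attained by a new splitting method that works in a slowly growing common subspace. The lower bound holds for arbitrary protocols. For the unit ball, the formula becomes $\sum_{s_i>\varepsilon}\min\{i,s_i/\varepsilon\}$, where the $s_i$ are the singular values of $A$.

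**Keywords:** communication complexity; convex optimization; split fixed point problem; metric entropy

**AMS Subject Classification:** 47J25; 52A23; 68Q11; 90C25; 90C60

## 1. Introduction

In signal recovery and treatment planning, one often seeks a point $x$ whose image $Ax$ must meet requirements of its own. If the requirements on the two sides are described by operators $T$ and $S$, this is the split common fixed point problem [2]. Adding a convex criterion on each side gives

$$\begin{aligned}&\text{minimize}&& f(x)+h(Ax)\\ &\text{subject to}&& x\in X\cap\operatorname{Fix}T,\quad Ax\in\operatorname{Fix}S.\end{aligned}\tag{1}$$

Nimana [1] proposed a subgradient splitting method for (1), related to the hybrid steepest descent method [3], and bounded the lower limit of its objective values by the optimal value. That paper views (1) as a system of two users who own $(f,T)$ and $(h,S)$ and communicate through $A$. They trade vectors in every iteration, and no bound is given on the number of iterations. This raises a basic question: how much must the users communicate, and how does the amount depend on $A$ and $X$?

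For two convex functions of the same variable, the question goes back to Tsitsiklis and Luo [4]. Up to logarithms, their lower bound is linear in the dimension and their upper bound is quadratic. A lower bound of the same kind for many users appears in [5]. Arjevani and Shamir [6] showed that order $1/\varepsilon$ rounds are needed under a span assumption, and asked for multi-round bounds without such assumptions. The bounds for saddle problems in [7] also use a span assumption. Quadratic bit lower bounds for exact linear systems and relative-error regression, with unrestricted conditioning, are proved in [8]. Ghadiri et al. [9] give protocols whose cost is quadratic in the number of variables seen by each user.

These results are expressed through dimensions and norms. Such parameters do not determine the cost of (1) when the singular values of $A$ decay, or when $X$ is far from a ball.

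Our aim is to find the cost for every pair $(A,X)$. Let $H(\delta)$ be the binary logarithm of the least number of closed balls of radius $\delta$, centered in $A(X)$, that cover $A(X)$. Put

$$\Phi(\varepsilon):=\sup_{\delta\ge\varepsilon}\,H(\delta)\min\{H(\delta),\delta/\varepsilon\}.\tag{2}$$

Let $\mathrm{CC}(\varepsilon)$ be the number of bits needed for accuracy $\varepsilon$, with shared randomness and free local computation. Suppose that $h$ is 1-Lipschitz, and that $R\ge\varepsilon$ bounds the diameter of $A(X)$ and the oscillation of $f$ on $X$. Theorems 1 and 2 give

$$\Phi(200\varepsilon)\ \lesssim\ \mathrm{CC}(\varepsilon)\ \lesssim\ 1+\Phi(\varepsilon/100),\tag{3}$$

where $\lesssim$ hides a fixed power of $\log(4\operatorname{rank}(A)R/\varepsilon)$.

For example, let $X$ be the unit ball and let $A$ have singular values $i^{-a}$ and rank at least $\varepsilon^{-1/a}$. For $a\le1$, solving the whole problem costs about $\varepsilon^{-1/a}$ bits, the price of sending a single vector $Ax$. For $a>1$ it costs about $\varepsilon^{-2/(1+a)}$ bits, which is more than that price.

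The proofs use several earlier ideas.

- The geometric part follows Milman and Pisier [10] and uses a variant of a lemma of Milman and Szarek [11].
- The method combines Gaussian smoothing and random search [12], linear coupling [13], the serious and null steps of bundle methods, and weighted majority [14]. Its subspace grows in the spirit of online principal component analysis [15].
- The lower bound uses the correlation inequality of Hadar et al. [16], Newman's rational products [17], and a rank test similar to that of Belovs [18]. Reductions from spectral estimation to linear systems also appear in the matrix-vector model [19].

Section 2 collects the tools. Section 3 states the problem and studies the set $A(X)$. Section 4 presents the method, and Section 5 proves the lower bound. Section 6 treats particular problems, and Section 7 concludes.

## 2. Preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $P_F$ is the orthogonal projection onto a subspace $F$. The letters $c,C$ denote positive absolute constants that may change from line to line.

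An operator $T$ with $\operatorname{Fix}T\neq\emptyset$ is *quasi-nonexpansive* if $\|Tx-z\|\le\|x-z\|$ for all $x$ and all $z\in\operatorname{Fix}T$. It is a *cutter* if $\langle x-Tx,z-Tx\rangle\le0$ for all such $x,z$. In both cases $\operatorname{Fix}T$ is closed and convex, and metric projections belong to both classes [20].

Let $Z$ be a compact convex set in a $d$-dimensional space, and let $G$ be a standard Gaussian vector. We write

$$\sigma_Z(y):=\max_{z\in Z}\langle y,z\rangle,\qquad w(Z):=\mathbb E\,\sigma_Z(G),\qquad \operatorname{vrad}Z:=(\operatorname{vol}Z/\operatorname{vol}\mathbb B)^{1/d}.$$

For a symmetric convex body $Z$, its polar is $Z^\circ$ and its norm is $\|\cdot\|_Z$. By Jensen's inequality, the mean of a convex function of a centered Gaussian vector is nondecreasing in the covariance.

**Fact 1** ([21,22]). *For a compact convex set $Z\subset\mathbb R^d$:*

1. *(Urysohn) $\operatorname{vrad}Z\le Cw(Z)/\sqrt d$.*
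2. *(Sudakov) $Z$ is covered by at most $\exp(Cw(Z)^2/\delta^2)$ balls of radius $\delta$.*
3. *(Rogers–Shephard) $\operatorname{vrad}(Z-Z)\le4\operatorname{vrad}Z$.*
4. *(Santaló) $\operatorname{vrad}Z\cdot\operatorname{vrad}Z^\circ\le1$ if $Z$ is a symmetric body.*

**Fact 2** (Chapters 2–3 of [21]). *For every symmetric convex body $Z\subset\mathbb R^d$, there is a positive definite matrix $Q$ with $\mathbb E\sigma_Z(Q^{-1}G)\cdot\mathbb E\|QG\|_Z\le Cd\ln(2d)$.*

**Fact 3** (Theorem 6.1 of [21]). *Let $Z\supset\mathbb B$ be a symmetric convex body in $\mathbb R^d$ with $\operatorname{vrad}Z\le a$. For $1\le k<d$, some $k$-dimensional subspace $F$ satisfies $Z\cap F\subset(4\pi a)^{d/(d-k)}\mathbb B$.*

**Fact 4** ([23]). *A closed half-space containing the centroid of a log-concave probability density has mass at least $1/e$.*

**Fact 5** ([24]). *Fix a subspace of dimension at most $N$. With probability at least $1-e^{-N}$, a normalized Gaussian matrix $\Theta$ with $CN$ rows satisfies $\frac12\|u\|\le\|\Theta u\|\le2\|u\|$ on that subspace.*

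**Fact 6** (Theorem 5 of [25]; [26]). *Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of a matrix from the Gaussian unitary ensemble (GUE), normalized to the semicircle law on $[-2,2]$. Let $\gamma_i$ be the $i/k$-quantile of that law. Then*

$$\mathbb E(\lambda_i-\gamma_i)^2\le C(\ln k)/k^2\qquad(0.1k\le i\le0.9k).$$

*The eigenvector matrix can be taken Haar distributed and independent of the eigenvalues. The norm of the GUE matrix is at most 3 with probability tending to 1.*

## 3. The Problem and Its Geometry

**Problem 1.** *Assume that*

- *(A1) $A\in\mathbb R^{m\times n}$ has rank $r\ge1$, the set $X\subset\mathbb R^n$ is compact and convex, and $K:=A(X)$ has diameter at most $R$;*
- *(A2) $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^m\to\mathbb R$ are convex, $\max_Xf-\min_Xf\le R$, and $h$ is 1-Lipschitz;*
- *(A3) $T$ is quasi-nonexpansive, $S$ is a cutter, and (1) is feasible, with optimal value $\mathrm{opt}$.*

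*Given $0<\varepsilon\le R$, find $x\in X\cap\operatorname{Fix}T$ such that*

$$\operatorname{dist}(Ax,\operatorname{Fix}S)\le\varepsilon,\qquad f(x)+h(Ax)\le\mathrm{opt}+\varepsilon.$$

Both users know $A,X,R,\varepsilon$ and a common random string. User 1 knows $(f,T)$ and user 2 knows $(h,S)$. For each random string, a *protocol* is a finite binary tree. At each node, one user sends a bit that is an arbitrary function of that user's data. At a leaf, user 1 outputs a point. The cost is the largest depth.

We let $\mathrm{CC}(\varepsilon)$ be the least cost of a protocol that succeeds with probability at least $2/3$ on every instance. A protocol can also be run on data that violate (A3), with no guarantee on the output.

Put $L:=\log_2(4rR/\varepsilon)$, and write $a\lesssim b$ if $a\le CL^Cb$. For a compact convex subset $Z$ of the range of $A$, let $v_d(Z)$ be the largest value of $\operatorname{vrad}P_FZ$ over the $d$-dimensional subspaces $F$ of that range.

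Fix $\eta\in[\varepsilon/100,R]$. Let $\mathcal N\subset K$ be an $\eta$-net of cardinality $2^{H(\eta)}$, and set

$$D:=\operatorname{conv}\mathcal N-\operatorname{conv}\mathcal N,\qquad B:=1+H(\eta)+\max_{d:\ v_d(K)\ge2\eta}d\min\{d,v_d(K)/\eta\}.\tag{4}$$

An empty maximum is zero. Since $H(\eta)\le CrL$, we have $\ln B\le CL$.

**Lemma 1.** *We have $w(D\cap\eta\mathbb B)\le CL\eta\sqrt B$.*

**Proof.** The set $\mathcal S:=\mathcal N-\mathcal N$ has at most $4^B$ elements. It is a $2\eta$-net of $D=\operatorname{conv}\mathcal S$. Let $x(G)$ maximize $\langle G,\cdot\rangle$ over $D\cap\eta\mathbb B$, and choose a random $u_0\in\mathcal S$ with $\mathbb E[u_0\mid G]=x(G)$.

To obtain $u_{i+1}$, take the midpoint of two copies of $u_i$ that are independent given $G$, and round it to a nearest point of $\mathcal S$ by a fixed rule. The rounding error has norm at most $2\eta$ and takes at most $|\mathcal S|^2$ values. The Gaussian maximal inequality therefore gives

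$$\mathbb E\langle G,u_i\rangle\le\mathbb E\langle G,u_{i+1}\rangle+C\eta\sqrt B.$$

Given $G$, the mean of $u_i$ has norm at most $(2i+1)\eta$. The root mean square deviation $\theta_i$ from this mean satisfies $\theta_0\le R$ and $\theta_{i+1}\le\theta_i/\sqrt2+2\eta$. Hence $\mathbb E\|u_I\|^2\le CL^2\eta^2$ for some $I\le CL$. By Cauchy–Schwarz,

$$\mathbb E\langle G,u_I\rangle\le CL\eta\Big(\mathbb E\max_{0\ne u\in\mathcal S}\langle G,u/\|u\|\rangle^2\Big)^{1/2}\le CL\eta\sqrt B.$$

Since $w(D\cap\eta\mathbb B)=\mathbb E\langle G,u_0\rangle$, summing over $i<I$ proves the claim. $\square$

**Lemma 2.** *There is an orthogonal decomposition $\operatorname{span}D=V_0\oplus\dots\oplus V_J$ with $J\le L$, $\dim V_0\le3\sqrt B$, and $d_j:=\dim V_j>\sqrt B$ for $j\ge1$. Writing $P_j:=P_{V_j}$, it satisfies*

$$\sum_{j\ge1}\sqrt{\min\{d_j,B\}}\;w(P_jD)\le\Lambda\eta B\qquad\text{for some }1\le\Lambda\lesssim1.\tag{5}$$

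**Proof.** We first show that

$$v_d(D)\lesssim\frac{\eta B}{\sqrt{d\min\{d,B\}}}\qquad(d>\sqrt B).\tag{6}$$

Suppose that $d\le B$. Since $d^2>B$, definition (4) gives $v_d(K)\le2\eta B/d$, and Fact 1(3) applies. Suppose that $d>B$. The set $\operatorname{conv}\mathcal N$ is covered by at most $2^d$ translates of $D\cap\eta\mathbb B$. Thus $v_d(D)\le8v_d(D\cap\eta\mathbb B)$, and (6) follows from Fact 1(1) and Lemma 1.

Now start with $F=\operatorname{span}D$. As long as $d:=\lfloor\frac12\dim F\rfloor>\sqrt B$, apply Fact 2 to the body $Z=P_FD$ in $F$. Let $\lambda$ be the $d$-th largest eigenvalue of $Q$. Let $F'$ be spanned by the top $d$ eigenvectors and $V$ by the others. Since $P_V\preceq\lambda^2Q^{-2}$ and $P_{F'}\preceq\lambda^{-2}Q^2$,

$$w(P_VD)\cdot\mathbb E\|P_{F'}G\|_Z\le CdL.$$

Integration in polar coordinates and Jensen's inequality give

$$v_d(D)\ge\operatorname{vrad}(Z\cap F')\ge c\sqrt d\,/\,\mathbb E\|P_{F'}G\|_Z.$$

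Hence $w(P_VD)\le CL\sqrt d\,v_d(D)$. As $d\le\dim V\le2d$, inequality (6) shows that $V$ contributes $\lesssim\eta B$ to (5). Make $V$ a block and continue with $F'$. After at most $L$ steps the process stops, and the remaining space is $V_0$. $\square$

**Lemma 3.** *We have $B\le1+3\Phi(\eta)$ and $\Phi(\eta)\lesssim B$.*

**Proof.** Since $H(\eta)$ is zero or at least one, $H(\eta)\le\Phi(\eta)$. If $v_d(K)\ge2\eta$, a volume comparison gives $H(v_d(K)/2)\ge d$. So the maximum in (4) is at most $2\Phi(\eta)$, which proves the first claim.

For the second, write $\delta=t\eta$. The terms of $\Phi(\eta)$ with $t\le8$ are at most $8B$, and those with $\delta\ge R$ vanish. For the other terms, let $F$ be the sum of $V_0$ and the blocks with $d_j\le B/t$. Lemma 2 gives

$$\dim F\lesssim\sqrt B+B/t,\qquad w(P_{F^\perp}D)\lesssim\eta\sqrt{Bt}.$$

Cover the projections of $\operatorname{conv}\mathcal N$ onto $F$ and $F^\perp$ at radius $\delta/8$, using a volume bound for the first and Fact 1(2) for the second. This covers $K$ at radius $\delta/2$, and hence at radius $\delta$ with centers in $K$. Therefore $H(\delta)\lesssim\sqrt B+B/t$. If $t\ge\sqrt B$, then $H(\delta)^2\lesssim B$. Otherwise $tH(\delta)\lesssim B$. $\square$

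## 4. Method and Its Convergence

In this section $\eta:=\varepsilon/100$. After translating the image space, we may assume that $0\in\mathcal N$. We work in $\operatorname{span}D\times\mathbb R$ and add the last coordinate to $V_0$, so that $\dim V_0\le4\sqrt B$.

We first treat an intersection problem. User $i$ holds a nonempty compact convex set $Z_i\subset\operatorname{conv}\mathcal N\times[0,R]$. The users must either certify that these sets are disjoint, or let user 1 find a point of $Z_1$ close to $Z_2$. Put $Z:=Z_1-Z_2$ and

$$\Xi:=\sum_{j\ge1}\frac{\sqrt{\min\{d_j,B\}}}{\Lambda B}P_jG,\qquad\varphi(y):=\mathbb E\sigma_{Z_1}(y+\Xi)+\mathbb E\sigma_{-Z_2}(y+\Xi).$$

By (5) and Jensen's inequality,

$$\varphi(0)=\mathbb E\sigma_Z(\Xi)\le\mathbb E\sigma_D(\Xi)\le\eta,\qquad\varphi\ge\sigma_Z.\tag{7}$$

Thus a negative value of $\varphi$ certifies disjointness.

Each user can evaluate one summand of $\varphi$. A subgradient $p_1$ of the first summand satisfies $\langle p_1,\cdot\rangle\le\sigma_{Z_1}$, so $p_1\in Z_1$. Similarly, a subgradient of the second is $-p_2$ with $p_2\in Z_2$. The users choose these by fixed rules, and $g:=p_1-p_2$ is a subgradient of $\varphi$ with $\|g\|\le2R$.

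With absolute constants $C_1,C_2,C_3$, to be chosen in this order, define

$$\tau:=\frac1{1600\Lambda^2B},\qquad\Gamma:=C_1L^3,\qquad N:=\lceil C_2L^5\sqrt B\rceil,\qquad\Delta:=\dim V_0+\lceil100L^2N/\Gamma\rceil.$$

Let $\mathcal J:=\{j\ge1:d_j\le B\}$ and $q_j:=\sqrt B/(\Gamma d_j)\le1/\Gamma$. Let $\tilde\varphi$ be the sum of the two rounded summands, with $|\tilde\varphi-\varphi|\le\tau\eta$.

The users maintain a common subspace $E$ with an orthonormal basis $b_1,b_2,\dots$, which is only ever extended. For $a\in\mathbb R^\Delta$, write $\iota(a):=\sum_{i\le\dim E}a_ib_i$.

---

**Algorithm 1: Subspace Cutting-Plane Splitting Method.**

**Initialization:** Put $y:=0$ and $E:=V_0$. Let the weight $W$ be the uniform probability density on $2\mathbb B\subset\mathbb R^\Delta$.

**Iterative Step:**

1. If $\tilde\varphi(y)<-\eta$, report "disjoint". If $N$ null steps have been made, stop.
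2. Let $z$ be the image under $\iota$ of the centroid of $W$, and put $v:=(1-\tau)y+\tau z$.
3. For each power of two $s\in[\sqrt\tau/40,1]$, draw $\lceil C_3L\rceil$ common independent copies $\Xi'$ of $\Xi$, discarding those with $\|\Xi'\|>10\sqrt r$. Let $y^+$ minimize $\tilde\varphi$ among $v$ and the points $v+s\Xi'$.
4. *Serious step.* If $\tilde\varphi(y^+)\le\tilde\varphi(y)-\tau\eta$, put $y:=y^+$ and return to 1.
5. *Null step.* Otherwise keep $y$, and let $g=p_1-p_2$ be the subgradient at $v$. The users privately round $p_1,p_2$ in coordinates adapted to the blocks, so that the difference $\tilde g$ satisfies $\|\tilde g-g\|\le\eta/100$. By exchanging rounded coordinates in $E$, they obtain $\hat g\in E$ with $\|\hat g-P_E\tilde g\|\le\eta/100$. They set
$$\mu:=\frac{\tilde\varphi(v)-\tilde\varphi(y^+)}\tau+3\eta,\qquad W(a):=W(a)\exp\Big[-\Big(\frac12-\frac{\langle\hat g,z-\iota(a)\rangle}\mu\Big)_+\Big].$$
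6. For each $j\in\mathcal J$, independently with probability $q_j$, they exchange the $V_j$-components of their rounded vectors and add $P_j\tilde g$ to $E$. If $\dim E>\Delta$, they abort. Otherwise they return to 1.

---

**Remark 1.** The method has three kinds of messages, each with total cost about $B$. There are about $B$ function values. There are about $\sqrt B$ cuts, each with about $\sqrt B$ coordinates. Finally, a block of dimension $d_j\le B$ is transmitted about $B/d_j$ times. Larger blocks are never transmitted.

**Lemma 4.** *Every null step satisfies $\mu\ge3\eta$ and $\langle g,z\rangle\ge\mu-8\eta$. With probability at least $1-1/(100L)$, every null step also satisfies*

$$\sum_{j\ge1}\min\{d_j/B,1\}\,\|P_jg\|^2\le\mu^2/64.\tag{8}$$

**Proof.** The point $v$ competes in step 3, so $\mu\ge3\eta$. Let $\ell:=\varphi(v)+\langle g,\cdot-v\rangle\le\varphi$. At a null step, $\tilde\varphi(y)\ge-\eta$ and $\tilde\varphi(y^+)>\tilde\varphi(y)-\tau\eta$. Therefore

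$$\tau\ell(z)\ge\varphi(v)-(1-\tau)\varphi(y)\ge\tilde\varphi(v)-\tilde\varphi(y^+)-4\tau\eta=\tau(\mu-7\eta).$$

Since $\ell(0)\le\eta$ by (7), we get $\langle g,z\rangle\ge\mu-8\eta$.

Let $\kappa^2:=\mathbb E\langle g,\Xi\rangle^2$. By the definitions of $\Xi$ and $\tau$, inequality (8) is equivalent to $\kappa\le5\sqrt\tau\mu$. This is clear if $\kappa\le\eta\sqrt\tau$, so assume otherwise. The symmetry of $D$ and (7) give $\mathbb E|\langle g,\Xi\rangle|\le\eta$, so $\kappa\le2\eta$. Hence step 3 uses some $s\in[\kappa/(40\eta),\kappa/(20\eta)]$.

The remainder $\varphi(v+s\Xi')-\ell(v+s\Xi')$ is nonnegative. By subadditivity of $\sigma_Z$, its mean is

$$\mathbb E\sigma_Z(v+\sqrt{1+s^2}\,\Xi)-\mathbb E\sigma_Z(v+\Xi)\le s^2\eta/2.$$

The event $\langle g,\Xi'\rangle\le-\kappa$ has probability above $0.15$. By Markov's inequality, the remainder exceeds $10s^2\eta$ with probability at most $0.05$, and $\Xi'$ is discarded with probability at most $0.01$. Thus each trial at this scale has probability at least $0.09$ of giving

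$$\varphi(v)-\varphi(v+s\Xi')\ge s\kappa-10s^2\eta\ge\kappa^2/(80\eta).$$

One such trial yields $\mu\ge\kappa^2/(80\eta\tau)+\eta\ge\kappa/(5\sqrt\tau)$.

There are at most $3/\tau+1$ serious steps, so there are at most $e^{CL}$ iterations in all. For large $C_3$, a union bound finishes the proof. $\square$

Number the null steps by $k$, and let $E_k$ be the subspace at the start of the $k$-th one. Define

$$r_{k,j}:=(I-P_{E_k})P_j\tilde g_k/\|P_j\tilde g_k\|,$$

with value zero if the denominator vanishes or the step does not occur. Since $E_k$ is a sum of subspaces of the blocks, $r_{k,j}\in V_j$.

**Lemma 5.** *With probability at least $1-1/(100L)$, every $j\in\mathcal J$ satisfies $\sum_kr_{k,j}r_{k,j}^\top\preceq(CL/q_j)P_j$.*

**Proof.** We use the exponential moment method of [27]. Fix $j$ and omit it from the notation. Let $\chi_k$ indicate that the block is sampled at step $k$. The sampled residuals are mutually orthogonal and have norm at most one, so $\sum_k\chi_kr_kr_k^\top\preceq I$.

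For $t\in[0,1]$, we have $\mathbb Ee^{(q/2-\chi_k)t}\le e^{qt/2-q(1-e^{-t})}\le1$. The vector $r_k$ is determined before $\chi_k$ is drawn. Repeated use of the Golden–Thompson inequality thus gives

$$\mathbb E\operatorname{tr}\exp\sum_k(q/2-\chi_k)r_kr_k^\top\le r.$$

The largest eigenvalue of the sum exceeds $\ln(100L^2r)\le CL$ with probability at most $1/(100L^2)$. A union bound over the blocks proves the claim. $\square$

**Lemma 6.** *Suppose that the events of Lemmas 4 and 5 hold and that $N$ null steps are completed. Then $\operatorname{conv}\{g_1,\dots,g_N\}$ contains a point of norm at most $8\eta$.*

**Proof.** Otherwise there is a unit vector $y^\circ$ with $\langle g_k,y^\circ\rangle\le-8\eta$ for all $k$. Lemma 4 then gives $\langle g_k,z_k-y^\circ\rangle\ge\mu_k$.

Let $a^\circ\in\mathbb R^\Delta$ list the numbers $\langle y^\circ,b_i\rangle$, padded with zeros. Then $\|a^\circ\|\le1$, and at step $k$ we have $\iota(a^\circ)=P_{E_k}y^\circ$. Put

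$$e_k:=\sum_{j\in\mathcal J}\sqrt{B/d_j}\,|\langle r_{k,j},y^\circ\rangle|.$$

By (8), the component of $g_k$ in the blocks with $d_j>B$ has norm at most $\mu_k/8$. Also $\|P_j\tilde g_k\|\le\mu_k\sqrt{B/d_j}$ for $j\in\mathcal J$. Hence

$$|\langle(I-P_{E_k})\tilde g_k,y^\circ\rangle|\le\mu_k(e_k+1/8)+\eta/100.$$

Let $\|a-a^\circ\|\le\eta/(300R)$. Using $\|z_k\|\le2$, $\|\hat g_k\|\le3R$ and the rounding bounds, we obtain

$$\langle\hat g_k,z_k-\iota(a)\rangle\ge\mu_k(7/8-e_k)-8\eta/100\ge\mu_k(3/4-e_k).$$

So step $k$ lowers $\ln W(a)$ by at most $(e_k-1/4)_+\le e_k^2$. By Cauchy–Schwarz and Lemma 5,

$$\sum_ke_k^2\le L\sum_{j\in\mathcal J}\frac B{d_j}\cdot\frac{CL}{q_j}\|P_jy^\circ\|^2\le CL^2\Gamma\sqrt B.$$

The final integral of $W$ is therefore at least $(\eta/(600R))^\Delta\exp(-CL^2\Gamma\sqrt B)$.

On the other hand, $W$ stays log-concave. Each null step multiplies it by at most $1$ everywhere, and by at most $e^{-1/2}$ on a half-space containing its centroid. By Fact 4, its integral is multiplied by at most $0.86$. Comparing the two estimates gives

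$$0.15N\le CL\Delta+CL^2\Gamma\sqrt B.$$

For large $C_1$, the part of $CL\Delta$ that is proportional to $N$ is at most $N/20$. It follows that $N\le C'L^5\sqrt B$, where $C'$ depends only on $C_1$. This is false if $C_2>C'$. $\square$

**Theorem 1.** *For every $A$ and $X$ as in Problem 1, $\mathrm{CC}(\varepsilon)\lesssim1+\Phi(\varepsilon/100)$.*

**Proof.** *Recovering a point.* Suppose that Algorithm 1 completes $N$ null steps. The users draw a fresh matrix $\Theta$ as in Fact 5, for the span of the $2N$ vectors $p_{1,k},p_{2,k}$. User 2 sends each $\Theta p_{2,k}$ to accuracy $\eta$, aborting if its norm exceeds $4R$.

User 1 now knows each $\Theta g_k$ to accuracy $\eta$, and chooses convex weights $\lambda_k$ that minimize the norm of the corresponding combination. By Lemma 6, the minimum is at most $17\eta$. Hence $\|\sum_k\lambda_kg_k\|\le36\eta$, and $\sum_k\lambda_kp_{1,k}\in Z_1$ lies within $36\eta$ of $Z_2$.

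*Cost and reliability.* All query points have norm at most $e^{CL}$, so every transmitted number needs at most $CL$ bits. Function values cost $\lesssim1/\tau+N$ bits, cuts cost $\lesssim N\Delta$ bits, and the recovery costs $\lesssim N^2$ bits. Step 6 has expected cost at most $CLN\sum_{j\in\mathcal J}q_jd_j$, and we abort if it exceeds $100L$ times this bound. The total is $\lesssim B$.

The expected number of added basis vectors is at most $NL/\Gamma$. By Markov's inequality, the aborts for dimension and for cost each have probability at most $1/(100L)$. The same bound applies to the failure of Lemma 4, of Lemma 5, and of Fact 5. So the procedure fails with probability at most $1/(20L)$.

*Solving Problem 1.* After adding constants, we have $0\le f\le R$ on $X$ and $0\le h\le R$ on $K$. For $\theta\in[0,2R]$, define the compact convex sets

$$\begin{aligned}K_1&:=\{(Ax,t):x\in X\cap\operatorname{Fix}T,\ f(x)\le t\le R\},\\ K_2&:=\{(u,t):u\in K\cap\operatorname{Fix}S,\ 0\le t\le\min\{R,\theta-h(u)\}\}.\end{aligned}$$

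Let $Z_i$ be the convex hull of the points $(a,t)$ such that $a\in\mathcal N$ and $\|a-u\|\le\eta$ for some $(u,t)\in K_i$. Then $Z_i\subset K_i+\eta\mathbb B$. If $\theta\ge\mathrm{opt}$, then $K_1$ meets $K_2$, and so $Z_1$ meets $Z_2$.

Thus an empty $K_2$, which user 2 announces, or the report "disjoint" proves that $\theta<\mathrm{opt}$. In the other outcome, user 1 knows some $(Ax,t)\in K_1$ within $38\eta$ of $K_2$. This gives

$$\operatorname{dist}(Ax,\operatorname{Fix}S)\le38\eta,\qquad f(x)+h(Ax)\le\theta+76\eta.$$

Start with $\theta=2R$ and bisect until the interval has length at most $\eta$. This takes at most $5L$ calls and solves Problem 1 with probability at least $3/4$. Finally, $B\le1+3\Phi(\eta)$ by Lemma 3. $\square$

## 5. A Matching Lower Bound

We first treat affine constraints inside a ball, by a reduction from detecting a weak correlation. We then find a large ball in a projection of $K$.

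### 5.1. Detecting Correlations

The next lemma is a direct-sum form of an inequality from [16]. Information is measured with natural logarithms.

**Lemma 7.** *Let $(\mathsf X_i,\mathsf Y_i)$ be finitely many independent pairs of uniform signs with correlation $\rho\in(0,1/2]$, divided into consecutive blocks. Let $\Pi$ be the transcript of a deterministic protocol of cost $b$ on inputs $\mathsf X$ and $\mathsf Y$. Let $\mathbb P$ be the resulting law, and let $\mathbb P^j$ be the law when the pairs of block $j$ are made uncorrelated. Then*

$$\sum_j\mathrm{KL}(\mathbb P_\Pi\,\|\,\mathbb P^j_\Pi)\le C\rho^2b.$$

**Proof.** Write $(\mathsf X^j,\mathsf Y^j)$ for block $j$. Let $\mathsf Z_j$ consist of the $\mathsf X$-signs before that block and the $\mathsf Y$-signs after it, and let $\mathsf R_i:=(\mathsf X_{<i},\mathsf Y_{>i})$.

The inputs that lead to a given transcript form a product set. Given $\mathsf Z_j$, the unrevealed signs of the two users outside block $j$ are independent. So the probability of a transcript factors into a function of $\mathsf X^j$ and a function of $\mathsf Y^j$. Under $\mathbb P^j$, these two vectors are therefore independent given $(\Pi,\mathsf Z_j)$.

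The divergence between the two laws of $(\Pi,\mathsf Z_j,\mathsf X^j,\mathsf Y^j)$ equals $I(\mathsf X^j;\mathsf Y^j)$. Mutual information is the least divergence from a product law, so the chain rule gives

$$\begin{aligned}\mathrm{KL}(\mathbb P_\Pi\|\mathbb P_\Pi^j)&\le I(\mathsf X^j;\mathsf Y^j)-I(\mathsf X^j;\mathsf Y^j\mid\Pi,\mathsf Z_j)\\&\le\sum_{i\in\text{block }j}\big[I(\mathsf X_i;\mathsf Y_i)-I(\mathsf X_i;\mathsf Y_i\mid\Pi,\mathsf R_i)\big].\end{aligned}\tag{9}$$

By the same factorization, the law of $(\mathsf X_i,\mathsf Y_i)$ given $(\Pi,\mathsf R_i)$ is proportional to $(1+\rho xy)(1+sx)(1+ty)$, for some $s=s_i$ and $t=t_i$ in $[-1,1]$. Its mutual information is

$$\psi(\rho,s,t)=\mathbb E\ln\frac{(1+\rho xy)(1+\rho st)}{(1+\rho tx)(1+\rho sy)}.$$

This function is smooth and nonnegative on $[-\frac12,\frac12]\times[-1,1]^2$, and it vanishes at $\rho=0$. Hence it is $\rho^2$ times a smooth function. It is also unchanged by $(s,t)\mapsto(-s,-t)$. Taylor's formula gives

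$$\psi(\rho,0,0)-\psi(\rho,s,t)\le C\rho^2(s^2+t^2).$$

Given also $\mathsf Y_i=y$, the mean of $\mathsf X_i$ differs from $\rho y$ by $|s|(1-\rho^2)/(1+\rho sy)\ge|s|/2$. Pinsker's inequality and the independence of the pairs yield

$$\mathbb Es_i^2\le8I(\mathsf X_i;\Pi\mid\mathsf Y_i,\mathsf R_i)\le8I(\mathsf X_i;\Pi\mid\mathsf X_{<i},\mathsf Y).$$

Thus $\sum_i\mathbb Es_i^2\le8I(\mathsf X;\Pi\mid\mathsf Y)\le8b$. The same holds for the $t_i$, and summing (9) over $j$ finishes the proof. $\square$

### 5.2. Affine Constraints That Locate an Eigenvalue

A correlation of size $(\ln k)/k$ between two GUE matrices moves an interior eigenvalue of their sum by more than its typical fluctuation. We encode the position of this eigenvalue in a feasibility problem.

**Lemma 8.** *Let $p:=10^{-5}$. For all large $k$, put $\rho:=(\ln k)/k$ and $\beta:=1/(k\ln^6k)$. There are affine subspaces $U_1(\mathsf X),U_2(\mathsf Y)\subset\mathbb R^{n_k}$, indexed by sign vectors of a fixed length, with $n_k\le Ck\ln^2k$ and the following properties.*

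1. *The set $U_1\cap U_2$ always contains a unit vector.*
2. *For independent pairs of uniform signs with correlation $\rho$, with probability at least $1-p$, it contains a point with $\|x\|^2<p$.*
3. *For independent uniform signs, with probability at least $1-p$, every $x\in U_1$ with $\|x\|\le1/2$ satisfies $\operatorname{dist}(x,U_2)>\beta$.*

**Proof.** We begin with Gaussian data. User $i$ holds a GUE matrix $W_i$. Corresponding real coordinates of $W_1$ and $W_2$ have correlation $\rho$ or $0$. Put

$$i_0:=\lceil3k/4\rceil,\qquad s:=k-i_0+1,\qquad\theta:=\gamma_{i_0}(1+\rho/4),$$

$$M_1:=\frac{W_1/\sqrt2-\theta I}8,\qquad M_2:=\frac{W_2}{8\sqrt2},\qquad M:=M_1+M_2.$$

We call an event *likely* if its probability tends to 1 as $k\to\infty$. It is likely that $\|M\|<1$ and $\|M_2\|<1$.

*Step 1: the spectrum.* The eigenvalues of $M$ are $\mu_i=(\omega\lambda_i-\theta)/8$, where the $\lambda_i$ are GUE eigenvalues and $\omega$ is $\sqrt{1+\rho}$ or $1$. We have $\omega\gamma_{i_0}-\theta=(\pm\frac14+o(1))\gamma_{i_0}\rho$, and $\gamma_{i_0}\ge c$. By Fact 6, it is likely that $\mu_{i_0}\ge1/k$ in the correlated case and $\mu_{i_0}\le-1/k$ in the uncorrelated case.

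Let $\mathcal I:=\{i\ge i_0\}$ in the first case and $\mathcal I:=\{i\le i_0\}$ in the second. Suppose that $\ln k\le j:=|i-i_0|\le k/8$. The semicircle density is at most $1/\pi$, so $|\gamma_i-\gamma_{i_0}|\ge\pi j/k$. Hence $8|\mu_i|\ge j/k$ unless $|\lambda_i-\gamma_i|>j/k$, and this exception has probability at most $C/j$. It follows that

$$\mathbb E\sum_{|i-i_0|\le k/8}\min\{k,1/|\mu_i|\}\le Ck\ln k.$$

On the likely event above, the numbers $1/|\mu_i|$ with $i\in\mathcal I$ are at most $k$ and decrease with $|i-i_0|$. Their sum is thus at most eight times its part with $|i-i_0|\le k/8$. So it is likely that $\sum_{i\in\mathcal I}1/|\mu_i|\le k\ln^2k$.

*Step 2: a special vector.* Let $E\subset\mathbb C^k$ be spanned by the eigenvectors with indices in $\mathcal I$. For $v\in E$ with eigen-coordinates $v^{(i)}$, put $\mathcal E(v):=\sum_i|v^{(i)}|^2/|\mu_i|$. When $\|M\|\le1$, we have $\|v\|^2\le\mathcal E(v)$.

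Let $F:=\operatorname{span}\{e_1,\dots,e_s\}$. Put $F':=\{e_2,\dots,e_s\}^\perp$ in the correlated case and $F':=F$ in the other. In both cases $\dim E+\dim F'=k+1$, so we can choose a uniformly random unit vector in $E\cap F'$.

Condition on the eigenvalues. By left invariance of Haar measure, this vector is uniform on the sphere of $F'$. By right invariance, its eigen-coordinates are uniform on the sphere of $\mathbb C^{\mathcal I}$. Since $|\mathcal I|\ge k/4$, it is likely that its $\mathcal E$-value is at most $\ln^3k$. It is also likely that its first coordinate has squared modulus at least $1/(k\ln k)$. Dividing by that coordinate gives

$$v\in E\cap F',\qquad v_1=1,\qquad\mathcal E(v)\le k\ln^4k.\tag{10}$$

*Step 3: the subspaces.* Put $\ell:=\lceil\log_2k\rceil$. Let $\xi_1,\dots,\xi_q$ list each of $1,\frac12,\dots,2^{-\ell}$ exactly $\ell$ times. For $\mu\in[1/k,1]$, at least $\ell$ of the ratios $|\mu-\xi_l|/(\mu+\xi_l)$ are at most $1/3$, and none exceeds one. Together with a geometric summation, this gives

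$$\prod_l\frac{|\mu-\xi_l|}{\mu+\xi_l}\le k^{-3/2},\qquad\sum_l\frac{\xi_l}{(\mu+\xi_l)^2}\le\frac{4\ell}\mu.\tag{11}$$

The unknown is $x=(t,z,u_1,u_1',\dots,u_q,u_q')\in\mathbb R\times(\mathbb C^k)^{2q+1}$, viewed as a real vector. Put $y_l:=z-\sum_{i>l}\sqrt{\xi_i}u_i$ and $\alpha:=1/(\sqrt k\ln^3k)$. Define

$$\begin{aligned}U_1&:\quad P_Fy_0=\alpha(1-t)e_1,\qquad M_1u_l+u_l'+\sqrt{\xi_l}(y_l+y_{l-1})=0\quad(1\le l\le q),\\U_2&:\quad\zeta_l:=u_l'-M_2u_l=0\quad(1\le l\le q).\end{aligned}$$

The point $(1,0,\dots,0)$ proves property 1. The second group of equations for $U_1$ is equivalent to

$$(M+\xi_l)y_l-(M-\xi_l)y_{l-1}=-\sqrt{\xi_l}\,\zeta_l.\tag{12}$$

In the correlated case, take $t=0$, $y_0=\alpha v$ and $\zeta=0$, and solve (12) forward in $E$. No eigen-coordinate of $y_l$ grows in modulus, and $u_l=-2\sqrt{\xi_l}(M+\xi_l)^{-1}y_{l-1}$. By (10) and (11), the resulting point of $U_1\cap U_2$ satisfies

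$$\|x\|^2\le(1+32\ell)\alpha^2\mathcal E(v)\le C/\ln k<p.$$

In the uncorrelated case, take $x\in U_1$ with $\|x\|\le1/2$. Along an eigenvector in $E$ with eigenvalue $-\mu$, equation (12) reads

$$y_{l-1}=\frac{\mu-\xi_l}{\mu+\xi_l}\,y_l-\frac{\sqrt{\xi_l}}{\mu+\xi_l}\,\zeta_l.$$

Iterate this relation and use (11) and Cauchy–Schwarz. Since $v\in E\cap F$ and $v_1=1$,

$$\alpha/2\le|\langle v,y_0\rangle|\le k^{-3/2}\|v\|\|z\|+\sqrt{4\ell\mathcal E(v)}\,\|\zeta\|.$$

For large $k$, the first term on the right is at most $\alpha/4$, and so $\|\zeta\|>2\beta$. As $\|M_2\|<1$, we get $\operatorname{dist}(x,U_2)\ge\|\zeta\|/2>\beta$.

*Step 4: passing to signs.* Consider the pairs $(W_1,W_2)$ for which all $M+\xi_l$ are invertible and $U_1\cap U_2$ has a point with $\|x\|^2<p$. They form an open set, because one can keep $(t,y_0)$ fixed and solve (12) continuously. Invertibility holds almost surely.

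Next consider the pairs for which $\|M_2\|<1$ and $\|\zeta\|>2\beta$ on $U_1\cap\frac12\mathbb B$. By compactness, they also form an open set.

Replace each real Gaussian coordinate by a normalized sum of many signs, with the same correlation between the users. The central limit theorem and the portmanteau theorem give properties 2 and 3. $\square$

**Lemma 9.** *Let $0<\epsilon\le1/5$ and $\kappa:=\min\{d,1/\epsilon\}$. Suppose that a protocol of cost $b$ has the following property. For all affine $U_1,U_2\subset\mathbb R^d$ with $U_1\cap U_2\cap\mathbb B\neq\emptyset$, user 1 finds, with probability at least $2/3$, a point of $U_1\cap\mathbb B$ within $\epsilon$ of $U_2$. Then $b\ge cd\kappa/\ln^{10}(2\kappa)$.*

**Proof.** The ball contains $2^d$ points at mutual distances above $1/2$. Take $U_1=\mathbb R^d$ and let $U_2$ be one of these points. A correct output identifies the point, so $2^b\ge\frac23\cdot2^d$. This settles the case of bounded $\kappa$.

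For large $\kappa$, take $k:=\lfloor c\kappa/\ln^6\kappa\rfloor$, with $c$ so small that $n_k\le d$ and $\epsilon\le\beta/2$. Form the product of $J:=\lfloor d/n_k\rfloor$ independent copies of the correlated instance of Lemma 8. Pad it with zero coordinates and divide it by $\sqrt{200pJ}$.

In each block, the least squared norm of a common point has mean at most $2p$ before scaling. By Markov's inequality, the scaled subspaces meet in $\mathbb B$ with probability at least $0.99$. Fix the random string so that the protocol succeeds with probability at least $0.66$.

When it succeeds, the unscaled output $(x_j)$ satisfies

$$\sum_j\|x_j\|^2\le200pJ,\qquad\sum_j\operatorname{dist}(x_j,U_{2,j})^2\le200pJ(\beta/2)^2.$$

So at least $0.99J$ blocks have both $\|x_j\|\le1/2$ and $\operatorname{dist}(x_j,U_{2,j})\le\beta/2$.

Append a verification to the protocol. If $x_j\in U_{1,j}\cap\frac12\mathbb B$, user 1 sends it to accuracy $\beta/4$, and otherwise rejects the block. User 2 announces acceptance if the received point lies within $3\beta/4$ of $U_{2,j}$. This adds at most $CJk\ln^3k$ bits.

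Under $\mathbb P$, the average acceptance probability is at least $0.65$. Under $\mathbb P^j$, block $j$ is accepted with probability at most $p$, by Lemma 8(3). Pinsker's inequality and Lemma 7 give

$$cJ\le C\rho^2(b+CJk\ln^3k).$$

For large $k$, it follows that $b\ge cJk^2/\ln^2k\ge cd\kappa/\ln^{10}\kappa$. $\square$

### 5.3. Arbitrary Matrices and Sets

**Lemma 10.** *Let $Z\subset\mathbb R^d$ be compact and convex, with diameter at most $R$ and $\operatorname{vrad}Z=v>0$. Then some orthogonal projection of $Z$, of dimension at least $d/(4\ln(8\pi R/v))$, contains a full-dimensional ball of radius $v/70$.*

**Proof.** We have $\int_Z\operatorname{vol}(Z\cap(2a-Z))\,da=2^{-d}(\operatorname{vol}Z)^2$. Hence a translate of $Z$ contains a symmetric body $Z_0\subset R\mathbb B$ with $\operatorname{vrad}Z_0\ge v/2$. The body $RZ_0^\circ$ contains $\mathbb B$, and its volume radius is at most $2R/v$ by Fact 1(4).

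Put $k:=\lfloor d/(2\ln(8\pi R/v))\rfloor$. If $k\ge1$, Fact 3 gives a $k$-dimensional subspace $F$ with $Z_0^\circ\cap F\subset(8\pi e/v)\mathbb B$. By polarity, $P_FZ_0$ contains the ball of radius $v/(8\pi e)\ge v/70$ in $F$. If $k=0$, project $Z$ onto the direction of a diameter, whose length is at least $v$. $\square$

**Theorem 2.** *For every $A$ and $X$ as in Problem 1, $\Phi(200\varepsilon)\lesssim\mathrm{CC}(\varepsilon)$. This remains true if $f=h=0$ and $T,S$ are metric projections.*

**Proof.** Put $\eta:=200\varepsilon$. If $H(\eta)=0$, there is nothing to prove. Otherwise $H(\eta)\ge1$ and $\eta\le R$. By Lemma 3, it suffices to bound the terms of (4) by the cost $b$ of a correct protocol.

The set $K$ contains $2^{H(\eta)}$ points at mutual distances above $\eta$. Let $T$ be the identity and let $\operatorname{Fix}S$ be one of these points. A correct output identifies the point. Thus $2^b\ge\frac23\cdot2^{H(\eta)}$, and $1+H(\eta)\le Cb$.

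Now suppose that $v:=v_d(K)\ge2\eta$. By Lemma 10, there is a subspace $F$ with $d\lesssim\dim F$ such that $P_FK$ contains a ball $a+\varrho(\mathbb B\cap F)$, where $\varrho:=v/70$. Given affine subspaces $U_1,U_2\subset F$, let $T$ and $S$ be the projections onto

$$\{x:P_FAx\in a+\varrho(U_1\cap\mathbb B)\}\qquad\text{and}\qquad\{u:P_Fu\in a+\varrho U_2\}.$$

If $U_1\cap U_2\cap\mathbb B\neq\emptyset$, then Problem 1 is feasible. A solution $x$ gives the point $(P_FAx-a)/\varrho\in U_1\cap\mathbb B$, which lies within $\varepsilon/\varrho\le1/5$ of $U_2$. Lemma 9 now yields $d\min\{d,v/\eta\}\lesssim b$. $\square$

**Remark 2.** The lower bound also covers methods whose iterates only approach $\operatorname{Fix}T$. If $f=h=0$ and $Ax$ lies within $\varepsilon$ of both $A(X\cap\operatorname{Fix}T)$ and $\operatorname{Fix}S$, then user 1 can turn $x$ into a solution of accuracy $2\varepsilon$ without communicating.

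## 6. Related Problems

We now evaluate (3) in several cases. The symbol $\approx$ means that $\lesssim$ holds in both directions.

### 6.1. The Unit Ball and Singular Values

**Corollary 1.** *Let $X=\mathbb B$, let $s_1\ge\dots\ge s_r$ be the nonzero singular values of $A$, and put $\Psi(\varepsilon):=\sum_{s_i>\varepsilon}\min\{i,s_i/\varepsilon\}$. Then*

$$\Psi(800\varepsilon)\lesssim\mathrm{CC}(\varepsilon)\lesssim1+\Psi(\varepsilon/200).$$

**Proof.** Let $\nu(\delta)$ count the singular values above $\delta$. For $\delta\ge\varepsilon/100$, volume bounds on the leading axes of the ellipsoid $K$ give $\nu(2\delta)\le H(\delta)\le CL\,\nu(\delta/2)$.

For $\delta\ge\eta$ and $d=\nu(\delta/2)$, the first $d$ terms of $\Psi(\eta/2)$ sum to at least $\frac12d\min\{d,\delta/\eta\}$. Hence $\Phi(\eta)\lesssim\Psi(\eta/2)$.

Conversely, if $s_i>4\eta$, the choice $\delta=s_i/3$ gives $\min\{i,s_i/(4\eta)\}\le\Phi(\eta)/i$. Summing over $i$ yields $\Psi(4\eta)\lesssim\Phi(\eta)$. Apply Theorems 1 and 2. $\square$

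Suppose that $s_i=i^{-a}$ for a fixed $a>0$, that $r\ge\varepsilon^{-1/a}$, and that $\varepsilon$ is small. Summation gives, with constants depending on $a$,

$$\mathrm{CC}(\varepsilon)\approx\begin{cases}\varepsilon^{-1/a},&a\le1,\\ \varepsilon^{-2/(1+a)},&a\ge1.\end{cases}$$

For $A=I$ and $\varepsilon\le c$, we get $\mathrm{CC}(\varepsilon)\approx\min\{n/\varepsilon,n^2\}$. This lower bound also holds without operators, which is the setting of [4,6] in Euclidean normalization. To see this, take $f=\operatorname{dist}(\cdot,U_1\cap\mathbb B)$ and $h=\operatorname{dist}(\cdot,U_2)$, project the output onto $U_1\cap\mathbb B$, and apply Lemma 9.

### 6.2. The $\ell_1$-Ball

Let $A=I$ and let $X$ be the unit $\ell_1$-ball of $\mathbb R^n$. By [28], $H(\delta)\approx\min\{n,\delta^{-2}\}$ for $\varepsilon/100\le\delta\le c$. For $\varepsilon$ below an absolute constant, (3) therefore gives three regimes:

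$$\mathrm{CC}(\varepsilon)\approx\min\{\varepsilon^{-2},\ \sqrt n/\varepsilon,\ n^2\}.$$

### 6.3. The Fused Lasso Coupling

Let $n\ge2$ and $X=[-1,1]^n$, and let $A$ be the first-difference matrix, as in the experiments of [1]. Then $K\subset2\sqrt n\,\mathbb B$. The image of $\{0\}\times[-1,1]^{n-1}$ has volume $2^{n-1}$, so $\operatorname{vrad}K\ge c\sqrt n$. Hence $H(\delta)\approx n$ for $\varepsilon/100\le\delta\le c\sqrt n$, and $H(\delta)=0$ for $\delta\ge2\sqrt n$. In the worst case over $(f,T,h,S)$,

$$\mathrm{CC}(\varepsilon)\approx\min\{n^{3/2}/\varepsilon,\ n^2\}\qquad(\varepsilon\le c\sqrt n).$$

## 7. Conclusions

For every coupling matrix $A$ and compact convex set $X$, the randomized communication cost of Problem 1 is given by the entropy expression (2), up to powers of $L$ and a constant change of accuracy. Algorithm 1 attains this cost by sending many function values, fewer projected cuts, and only occasional whole blocks. Its local steps involve nets and centroids, and we make no claim about their running time. The exact logarithmic factors and the deterministic cost remain undetermined.
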